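# A short proof of a corrected limit theorem for conditional kernel density estimation with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Yan, Qu, Li and Yuan (2018) asserts uniform consistency and limit laws for a conditional kernel density estimator under type I interval censoring. We show that its consistency part is false as printed, and that its distributional part holds only vacuously, because two of its hypotheses are incompatible. We then give a short, self-contained proof of a corrected theorem. The estimator equals the kernel smoothed NPMLE. Under the original conditions on the kernel and the target density, it is strongly uniformly consistent on compact intervals near which the observation density is bounded away from zero, provided $h\to0$ and $nh^3/\log n\to\infty$. For smooth kernels with light tails and locally regular, positive densities, it is asymptotically normal about the smoothed density at rate $(nh^3)^{1/2}$, provided $h\to0$ and $nh^3\to\infty$. The proof uses no entropy bounds, strong approximation or cube root limit theory.

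**Keywords and phrases:** Conditional kernel, current status data, greatest convex minorant, NPMLE, self-consistency.

**Contents:** 1. Introduction. 2. The method. 3. An example. 4. Discussion. Appendix. References.

## 1. Introduction

The kernel estimator of Rosenblatt [1] and Parzen [2] requires the variable of interest to be observed. In the current status model, one only learns whether an event has occurred by a random inspection time. Groeneboom and Wellner [3] studied the nonparametric maximum likelihood estimator (NPMLE) of the distribution function in this model. Groeneboom, Jongbloed and Witte [4] estimated the density by smoothing the NPMLE, and obtained asymptotic normality for bandwidths $h=cn^{-1/7}$.

Another approach replaces the kernel by its conditional expectation given the data. Braun, Duchesne and Stafford [5] used this idea in an iterative method. Yan, Qu, Li and Yuan [6] computed the expectation under the NPMLE. Their main result, Theorem 1, concerns current status data and is the only theorem whose proof is printed in [6].

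Our aim is a simpler proof of that result, but **it cannot be proved as printed**. Its first part is false, and the hypotheses of its second part are never satisfied. We prove both facts in Theorem 2. Our Theorem 1 is the corrected statement. Its consistency part needs a larger bandwidth and a lower bound on the observation density. Its distributional part has different hypotheses, a different rate and a different variance.

The closest result to the corrected limit law is Theorem 4.3 of [4]. The method there replaces a weight function by a random step function adapted to the NPMLE, and relies on uniform bounds from [3] for the error of the NPMLE and the spacing of its jumps. Later versions of the method, in [7, Section 11.3] and, for monotone regression, in [8], use $L_2$ bounds and empirical process estimates. Durot and Lopuhaä [9] took a shorter route in other monotone models, through a bound of Kiefer–Wolfowitz type [10] on the distance between a cumulative process and its concave majorant. Their applications use Gaussian embeddings, and they note that their setting excludes interval censoring. Related bounds are given by Wang [11], Pal and Woodroofe [12], and Lopuhaä and Musta [13].

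We follow the route of [9], with two simplifications. First, only the *mean* distance at a *fixed* point is needed. Second, this distance is at most the oscillation of the noise between the two neighboring jumps of the NPMLE, so Doob's inequality controls it. The resulting proof is elementary, and it covers every bandwidth with $h\to0$ and $nh^3\to\infty$ when the kernel is smooth and compactly supported.

Section 2 states the results. Section 3 tests the original theorem on an explicit example, and Section 4 contains a discussion. The proofs are collected in the Appendix.

## 2. The method

### 2.1. Interval censoring type I

Let $X$ and $T$ be independent nonnegative variables with distribution functions $F,G$ and densities $f,g$. We observe i.i.d. copies $Y_i=(T_i,\delta_i)$, $i=1,\dots,n$, of $Y=(T,1_{[X\le T]})$. Given the $T_i$, the $\delta_i$ are independent Bernoulli variables with means $F(T_i)$.

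Order the observations by time. The NPMLE $\hat F_n(T_{(j)})$ is the left slope at $j$ of the greatest convex minorant of the points $(j,\sum_{i\le j}\delta_{(i)})$, $0\le j\le n$; see [3]. As usual, $\hat F_n$ is extended to a right-continuous step function with jumps at observation times. Any remaining mass is placed at one point of $(T_{(n)},\infty]$, with $k(\infty)=0$ for the kernel $k$. Nothing below depends on the choice of that point.

Write $k_h(u)=k(u/h)/h$, where $h=h_n$ is the bandwidth. The conditional kernel and the estimator of [6] are

$$
K(x|F,h,Y)=\int k_h(s-x)\Big(\delta\frac{1_{[s\le T]}}{F(T)}+(1-\delta)\frac{1_{[s>T]}}{1-F(T)}\Big)F(ds), \tag{2.1}
$$

$$
f_n(x|\hat F_n)=\frac1n\sum_{i=1}^nK(x|\hat F_n,h,Y_i).
$$

In (2.1), the term whose factor $\delta$ or $1-\delta$ vanishes is omitted. Define

$$
D_n(t)=\frac1n\sum_{T_i\le t}\big(\delta_i-\hat F_n(T_i)\big).
$$

Then $nD_n(T_{(j)})$ is the height of the $j$-th point above the convex minorant. The minorant touches the points wherever its slope changes, and at both ends. Hence

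$$
D_n\ge0,\qquad D_n(\tau-)=0\ \text{ if $\tau$ is a jump point of $\hat F_n$ or $\tau=\infty$.} \tag{2.2}
$$

The next lemma is the self-consistency property of the NPMLE (Turnbull [14]). It shows that the estimator of [6] is the smoothed NPMLE of [4].

**Lemma 1.** *For every kernel, bandwidth and $x$,*

$$
f_n(x|\hat F_n)=\int k_h(s-x)\,\hat F_n(ds).
$$

Put $\bar f_h(x)=\int k_h(s-x)f(s)\,ds$ and $A=\{4F(1-F)f/g\}^{1/3}$. The conditions of [6] are as follows.

- (C1). $h\to0$.
- (C2). $\sum_n e^{-\gamma nh^2}<\infty$ for all $\gamma>0$.
- (C3). $k$ is integrable and has bounded variation, $\int k=1$, and $uk(u)\to0$ as $|u|\to\infty$.
- (C4). $f$ is uniformly continuous on $R^+$.
- (C5). $f$ and $g$ are bounded.
- (C6). $A$ is bounded and continuously differentiable.
- (C7). $n^{1/3}(\hat F_n-F)$ is asymptotically tight in $l^\infty(R^+)$.

The space in (C7) is the one used in the proof in [6]. A weaker reading is examined in Section 3. We need four further conditions, where $0<a<b<\infty$ and $0<2\eta<x$ are fixed.

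- (D1). $nh^3/\log n\to\infty$.
- (D2). $g$ is bounded away from zero on a neighborhood of $[a,b]$.
- (D3). On $[x-2\eta,x+2\eta]$, both $f$ and $g$ are bounded and bounded away from zero, and $g$ has bounded variation. Also, $g$ is continuous at $x$.
- (D4). $k$ is absolutely continuous, $k'$ has bounded variation, and $\sqrt{nh}\,\sup_{|u|\ge\eta/h}|k(u)|\to0$.

**Theorem 1.** *(i). Under (C1), (C3), (C4), (D1) and (D2),*

$$
\sup_{x\in[a,b]}|f_n(x|\hat F_n)-f(x)|\to0\quad a.s.
$$

*(ii). Under (C1), (C3), (D3) and (D4), if $nh^3\to\infty$, then*

$$
(nh^3)^{1/2}\big(f_n(x|\hat F_n)-\bar f_h(x)\big)\xrightarrow{D}N(0,\sigma^2),\qquad
\sigma^2=\frac{F(x)(1-F(x))}{g(x)}\int k'(u)^2du .
$$

**Remark 1.** (1) Given (C1), the tail condition in (D4) is automatic for compactly supported kernels. For the normal kernel it holds when $h^2\log n\to0$.

(2) Suppose that $k$ is symmetric with compact support and that $f''$ is continuous at $x$. Taylor's formula gives

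$$
\bar f_h(x)-f(x)=\tfrac12h^2f''(x)\int u^2k(u)\,du+o(h^2).
$$

Thus $f(x)$ may replace $\bar f_h(x)$ in (ii) when $nh^7\to0$. The choice $h=cn^{-1/7}$ recovers the limit law in Theorem 4.3 of [4].

(3) Contrary to the claim in [6], the limit depends on the kernel.

### 2.2. The original statement

Part (i) of Theorem 1 in [6] asserts strong uniform consistency on every $[a,b]$ under (C1)–(C4) alone.

Part (ii) assumes (C1), (C5)–(C7), $nh\to\infty$, and that the conditional kernel has a certain order $r$. Order one means that the mean Hadamard derivative of (2.1) in the direction $A$ has a finite nonzero limit as $h\to0$. The assertions are:

- (a) $(nh)^{1/2}(f_n(x|\hat F_n)-f(x))$ is asymptotically normal if $r>1$, or if $r=1$ and $nh^5\to0$;
- (b) $n^{1/3}(f_n(x|\hat F_n)-f(x)+b_n)$ converges in distribution, with $b_n=O(h^2)$, if $r=1$ and $hn^{1/3}\to\infty$.

**Theorem 2.** *(i). Let $f$ and $g$ be continuous and positive on $(0,\infty)$, let $k$ have compact support, and let $0<a<b<\infty$. There is $c>0$ such that, if $h\le c(\log n/n)^{1/3}$, then*

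$$
P\{f_n(x|\hat F_n)=0\text{ for some }x\in[a,b]\}\to1 .
$$

*If $nh^3=O(1)$, then $\liminf_nP\{f_n(x|\hat F_n)=0\}>0$ for each $x>0$.*

*(ii). Under (C6), there are a compact interval $J$ and $c>0$ such that*

$$
P\Big\{\sup_J|\hat F_n-F|\ge c(\log n/n)^{1/3}\Big\}\to1 .
$$

*In particular, (C6) and (C7) never hold together.*

**Remark 2.** (1) Theorem 2 (ii) proves part (ii) of the original theorem as printed, but only by showing that no model satisfies its hypotheses. The authors of [6] note, citing Huang and Wellner [15], that tightness generally fails, and they keep it as an assumption. For other monotone estimators, the exact order $(\log n/n)^{1/3}$ of the uniform error is due to Durot, Kulikov and Lopuhaä [16].

(2) In the setting of Theorem 2 (i), condition (D1) has the right order, logarithm included. The condition $nh^3\to\infty$ in Theorem 1 (ii) is necessary there, since otherwise the estimator has a non-vanishing atom at zero along a subsequence.

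(3) Some condition like (D2) is also needed, because $\hat F_n$ cannot jump in a gap between observation times.

## 3. An example

Take $F(t)=G(t)=1-e^{-t^3}$ and $k(u)=\frac{35}{32}(1-u^2)^31_{[|u|\le1]}$. Then (C3)–(C5) hold. So does (C6), because $A=\{4F(1-F)\}^{1/3}$ is $4^{1/3}t$ times a smooth function equal to 1 at zero.

With $h=n^{-2/5}$, conditions (C1) and (C2) also hold. By Theorem 2 (i), the estimator vanishes somewhere in $[a,b]$ with probability tending to one, whereas $\min_{[a,b]}f>0$. Hence part (i) of the original theorem is false.

One might try to save part (ii) by reading (C7) as tightness at each fixed $t>0$. That weaker condition holds here, by Lemma 2 below. For fixed $h$ and $Y$, the kernel (2.1) is a ratio of affine functionals of $F$ that are continuous in the supremum norm, so it is Hadamard differentiable. Differentiating in the direction $A$ and averaging over $Y$ gives $\int k_h(s-x)L_1(s)\,ds$, which tends to $L_1(x)$. Here, as in [6],

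$$
L_1(s)=A'(s)+f(s)\Big(\int_0^s\frac{A}{1-F}\,dG-\int_s^\infty\frac AF\,dG\Big).
$$

As $s\downarrow0$, both integrals stay bounded and $f(s)\to0$, so $L_1(s)\to4^{1/3}$. The order is therefore one at every small $x>0$.

Fix such an $x$ and take $h=n^{-1/4}$. Both (a) and (b) apply, and they give errors $O_p(n^{-3/8})$ and $O_p(n^{-1/3})$ respectively. But Theorem 1 (ii) and Remark 1 (2) show that $n^{1/8}(f_n(x|\hat F_n)-f(x))$ has a nondegenerate normal limit. Both assertions therefore fail under the weaker reading.

The proof of (a) in [6] actually uses the condition $hn^{1/3}\to0$. That version fails too, by the second assertion of Theorem 2 (i) with $h=n^{-2/5}$.

## 4. Discussion

The argument in [6] treats the replacement of $F$ by $\hat F_n$ in (2.1) as a small perturbation. In the consistency proof, this is deduced from $\sup|\hat F_n-F|\to0$, which overlooks the factor $1/h$ in the kernel. Lemma 1 shows that the estimator depends on the data only through $\hat F_n$. Its behavior is thus governed by the size of $h$ relative to the flat pieces of $\hat F_n$.

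We have not determined the limit law when $h$ is of exact order $n^{-1/3}$. Nor have we settled uniform consistency when $h$ is a large constant multiple of $(\log n/n)^{1/3}$. The other incomplete data models in [6] are not treated here.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Let $G_n$ be the empirical distribution function of the $T_i$, and put

$$
\Delta=\hat F_n-F,\qquad M_n(t)=\frac1n\sum_{T_i\le t}\big(\delta_i-F(T_i)\big).
$$

By Lemma 1, the estimation error is a linear functional of $\Delta$. Since $dM_n-dD_n=\Delta\,dG_n$,

$$
\Delta\,dG=dM_n-dD_n-\Delta\,d(G_n-G). \tag{A.1}
$$

The first term gives the normal limit. Lemma 3 removes the second, and Lemma 2 removes the third. Lemma 4 is needed only for Theorem 2.

Besides Lindeberg's central limit theorem, we use the following textbook facts.

- A centered variable $\xi$ with values in an interval of length one satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$ (Hoeffding).
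- A nonnegative supermartingale started at 1 reaches level $\lambda$ with probability at most $1/\lambda$ (Ville).
- Partial sums $U_j$, $j\le m$, of independent centered variables satisfy $\mathbb E\max_jU_j^2\le4\mathbb EU_m^2$ (Doob) and $P(\max_j|U_j|\ge\lambda)\le\mathbb EU_m^2/\lambda^2$ (Kolmogorov).
- $\sup|G_n-G|=O_p(n^{-1/2})$.

On an interval $[\alpha,\beta]$, let $\|\phi\|_V$ be the supremum of $|\phi|$ plus the total variation of $\phi$. If $H$ is right-continuous and has bounded variation, then

$$
\Big|\int_{(\alpha,\beta]}\phi\,dH\Big|\le2\|\phi\|_V\sup_{[\alpha,\beta]}|H|. \tag{A.2}
$$

Indeed, the monotone parts of $\phi$ are mixtures of indicators of intervals, and each such indicator has integral at most $2\sup|H|$ in absolute value.

**Proof of Lemma 1.** In $nf_n(x|\hat F_n)$, an atom $s$ of $\hat F_n$ receives the weight

$$
\sum_{T_i\ge s}\frac{\delta_i}{\hat F_n(T_i)}+\sum_{T_i<s}\frac{1-\delta_i}{1-\hat F_n(T_i)} .
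$$

Group the observations by the value $v$ of $\hat F_n(T_i)$. By (2.2), a group of size $m$ has $\sum\delta_i=mv$. Since $s$ is a jump point, the group lies either wholly in $[s,\infty)$, with $v>0$, or wholly in $[0,s)$, with $v<1$. It contributes $mv/v$ in the first case and $m(1-v)/(1-v)$ in the second. The total weight is thus $n$. □

The next lemma is a version of the familiar min-max argument for isotonic regression; compare [17], [18] and [7, Section 11.2].

**Lemma 2.** *For $s<t$ and $\varepsilon>0$, each of the events*

$$
\{\hat F_n(s)>F(t)+\varepsilon\},\qquad\{\hat F_n(t)<F(s)-\varepsilon\}
$$

*has probability at most $\exp\{-n\varepsilon^2(G(t)-G(s))/2\}$. Consequently, if $f$ is bounded and $g$ is bounded away from zero on a neighborhood of a compact interval $J$, then*

$$
\sup_J|\Delta|=O\big((\log n/n)^{1/3}\big)\quad a.s. \tag{A.3}
$$

**Proof.** We may assume $\varepsilon\le1$. Condition on the $T_i$, and let $N$ of them lie in $(s,t]$. On the first event, let $\tau$ be the last jump point in $[0,s]$. By (2.2),

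$$
0\le\sum_{\tau\le T_i\le t}\big(\delta_i-\hat F_n(T_i)\big)\le\sum_{\tau\le T_i\le t}\big(\delta_i-F(T_i)-\varepsilon\big).
$$

So the partial sums $U_j$ of the variables $\delta_i-F(T_i)$, taken leftwards from $t$, satisfy $U_j\ge\varepsilon j$ for some $j\ge N$. The supermartingale $\exp(4\varepsilon U_j-2\varepsilon^2j)$ then reaches $e^{2\varepsilon^2N}$. This has conditional probability at most $e^{-2\varepsilon^2N}$. With $p=G(t)-G(s)$,

$$
\mathbb Ee^{-2\varepsilon^2N}=\{1-p(1-e^{-2\varepsilon^2})\}^n\le e^{-np\varepsilon^2/2}.
$$

For the second event, let $\tau$ be the first jump point after $t$, or $\infty$ if there is none. Then $\sum_{s<T_i<\tau}(\delta_i-\hat F_n(T_i))\le0$. The same argument applies to the variables $F(T_i)-\delta_i$, taken rightwards from $s$.

To prove (A.3), apply the two bounds to the consecutive points of a grid of mesh $\varepsilon$ that extends two steps beyond $J$. Outside an event of probability $C\varepsilon^{-1}e^{-cn\varepsilon^3}$, monotonicity and the bound on $f$ give $\sup_J|\Delta|\le C\varepsilon$. Take $\varepsilon$ to be a large multiple of $(\log n/n)^{1/3}$ and use the Borel–Cantelli lemma. □

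The two cases in the following proof are related to those that define the step function used in [4, 7, 8]. Here they bound $D_n$ directly.

**Lemma 3.** *Under (D3), $\sup_{|t-x|\le\eta}\mathbb ED_n(t)=O(n^{-2/3})$.*

**Proof.** Fix $t$ with $|t-x|\le\eta$. For $0\le r\le\eta$, let $\mathcal E_r$ be the event that $\hat F_n$ jumps in both $(t-r,t]$ and $(t,t+r]$, and put

$$
B_r=\sup_{|s-t|\le r}|M_n(s)-M_n(t)|.
$$

On $\mathcal E_r$, let $\tau\le t<\tau'$ be the jump points next to $t$. If $\hat F_n(t)\ge F(t)$, then $\hat F_n\ge F$ on $[\tau,t]$, and by (2.2),

$$
D_n(t)=D_n(t)-D_n(\tau-)\le M_n(t)-M_n(\tau-).
$$

Otherwise $\hat F_n<F$ on $(t,\tau')$, and

$$
D_n(t)=D_n(t)-D_n(\tau'-)\le M_n(t)-M_n(\tau'-).
$$

In both cases $D_n(t)\le B_r$. Doob's inequality, applied given the $T_i$ on each side of $t$, yields

$$
\mathbb EB_r^2\le\{G(t+r)-G(t-r)\}/n\le Cr/n .
$$

Let $c_0>0$ be the lower bound for $f$ in (D3), and put $\varepsilon=c_0r/7$ for $r>0$. Then $F(t+2r/3)-F(t+r/3)>2\varepsilon$. So if $\hat F_n$ has no jump in $(t,t+r]$, then

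$$
\hat F_n(t)>F(t+r/3)+\varepsilon\quad\text{or}\quad\hat F_n(t+r)<F(t+2r/3)-\varepsilon .
$$

The interval $(t-r,t]$ is treated in the same way. Lemma 2 therefore gives $P(\mathcal E_r^c)\le4e^{-cnr^3}$, a bound that is trivial for $r=0$.

Put $r_j=jn^{-1/3}$ and $m=\lfloor\eta n^{1/3}\rfloor$. Split according to the first $j\le m$ for which $\mathcal E_{r_j}$ occurs. Since $D_n\le1$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\mathbb ED_n(t)&\le\sum_{j=1}^m\big(\mathbb EB_{r_j}^2\big)^{1/2}P(\mathcal E_{r_{j-1}}^c)^{1/2}+P(\mathcal E_{r_m}^c)\\
&\le Cn^{-2/3}\sum_{j\ge1}j^{1/2}e^{-c(j-1)^3}+4e^{-cm^3}=O(n^{-2/3}).
\end{aligned}
$$

The constants do not depend on $t$. □

**Proof of Theorem 1.** By Lemma 1,

$$
f_n(x|\hat F_n)-\bar f_h(x)=\int k_h(s-x)\,d\Delta(s). \tag{A.4}
$$

(i). By (C4), the density $f$ is bounded. Dominated convergence shows that $\bar f_h(x)=\int k(u)f(x+hu)\,du$ tends to $f(x)$ uniformly on $[a,b]$.

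Choose $\rho>0$ so small that (A.3) holds on $J=[a-\rho,b+\rho]$. Split (A.4) at the endpoints of $J$ and apply (A.2) to the inner part. Uniformly for $x\in[a,b]$,

$$
|f_n(x|\hat F_n)-\bar f_h(x)|\le\frac Ch\sup_J|\Delta|+\frac2\rho\sup_{|u|\ge\rho/h}|uk(u)| .
$$

The first term tends to zero a.s. by (A.3) and (D1). The second tends to zero by (C3).

(ii). Take right-continuous versions of $k'$ and of $g$ near $x$. Put

$$
\psi(t)=\frac{k'((t-x)/h)}{g(t)},\qquad |t-x|\le\eta .
$$

Below, integrals involving $\psi$ are over $(x-\eta,x+\eta]$, and norms and suprema of $\psi$, $\Delta$ and $D_n$ are over its closure. The function $k'$ is bounded and integrable. Hence $\|\psi\|_V=O(1)$ and $\int|\psi|\,dF=O(h)$.

Integrate (A.4) by parts on this interval. The boundary terms and the integral outside the interval are $O(h^{-1}\sup_{|u|\ge\eta/h}|k(u)|)$. By (D4) and (A.1),

$$
\begin{aligned}
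(nh^3)^{1/2}\big(f_n(x|\hat F_n)-\bar f_h(x)\big)&=-\sqrt{n/h}\int\psi\Delta\,dG+o(1)\\
&=-\sqrt{n/h}\,(V_{1,n}-V_{2,n}-V_{3,n})+o(1),
\end{aligned}
$$

where

$$
V_{1,n}=\int\psi\,dM_n,\qquad V_{2,n}=\int\psi\,dD_n,\qquad V_{3,n}=\int\psi\Delta\,d(G_n-G).
$$

First, $\sqrt{n/h}\,V_{1,n}$ is a sum of $n$ i.i.d. centered terms, each bounded by $C(nh)^{-1/2}\to0$. Its variance is

$$
\int_{|u|\le\eta/h}k'(u)^2\,\frac{F(x+hu)(1-F(x+hu))}{g(x+hu)}\,du\to\sigma^2 .
$$

By Lindeberg's theorem, it converges in distribution to $N(0,\sigma^2)$.

Second, integration by parts gives $V_{2,n}=[\psi D_n]_{x-\eta}^{x+\eta}-\int D_n(t-)\,d\psi(t)$. The function $\psi$ is not random, and $D_n(t-)=D_n(t)\ge0$ a.s. for each fixed $t$. By Fubini's theorem and Lemma 3,

$$
\sqrt{n/h}\;\mathbb E|V_{2,n}|\le2\sqrt{n/h}\,\|\psi\|_V\sup_t\mathbb ED_n(t)=O\big((nh^3)^{-1/6}\big)\to0 .
$$

Third, $d(\psi\Delta)=\Delta(t-)\,d\psi+\psi\,d\Delta$ and $|d\Delta|\le d\Delta+2\,dF$. Applying (A.2) to $\int|\psi|\,d\Delta$, and then (A.3), we obtain

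$$
\|\psi\Delta\|_V\le3\|\psi\|_V\sup|\Delta|+2\int|\psi|\,dF=O\big((\log n/n)^{1/3}+h\big)\quad a.s.
$$

This is $o(\sqrt h)$, because $h\to0$ and $n^{1/6}\sqrt h\to\infty$. Another application of (A.2) gives

$$
\sqrt{n/h}\,|V_{3,n}|\le2h^{-1/2}\|\psi\Delta\|_V\cdot\sqrt n\sup|G_n-G|=o_p(1).
$$

The three estimates prove (ii). □

For Theorem 2 we show that $\hat F_n$ has long flat pieces, using the change of measure that is standard in minimax lower bounds. Write $I(t,r)=\{s:|G(s)-G(t)|\le r\}$.

**Lemma 4.** *Let $J=[\alpha,\beta]$ satisfy $G(\alpha)<G(\beta)$. Suppose that $0<F<1$ and $f\le Lg$ on $J$, for some constant $L$.*

*(a). If $G(\alpha)<G(t)<G(\beta)$ and $r=\kappa n^{-1/3}$ with $\kappa\ge1$ fixed, then*

$$
\liminf_nP\{\hat F_n\text{ has no jump in }I(t,r/2)\}>0 .
$$

*(b). There is $c_1>0$ with the following property. For $r=c_1(\log n/n)^{1/3}$, with probability tending to one, $\hat F_n$ has no jump in some interval $I(t,r/2)\subset J$ of $G$-measure $r$.*

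**Proof.** In both cases $r\to0$ and $r\ge n^{-1/3}$ for large $n$. So the event $\Omega_n=\{\sup|G_n-G|\le r/10\}$ has probability tending to one. Condition on observation times in $\Omega_n$, and fix $t$ with

$$
G(\alpha)+3r<G(t)<G(\beta)-3r .
$$

Put $m=\lceil nr\rceil$. On each side of $t$, the interval $I(t,3r)$ contains at least $2.8nr\ge2m$ observation times, while $I(t,r/2)$ contains at most $0.7nr<m$. Take the $2m$ nearest observations on each side, and number them $1,\dots,4m$ from left to right. Let $p_j$ be the success probability of the $j$-th indicator, and let $S_j$ be the sum of the first $j$ indicators. Then $|p_j-F(t)|\le3Lr$.

Consider the event

$$
\mathcal H_t=\Big\{S_j>\frac j{4m}S_{4m}\ \text{ for all }m\le j\le3m\Big\}.
$$

A point where the cumulative sum diagram touches its convex minorant lies on or below every chord that spans it. Hence on $\mathcal H_t$ there is no such point with $m\le j\le3m$, and $\hat F_n$ has no jump in $I(t,r/2)$.

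Let $Q$ be the law under which the indicators are independent, with means

$$
q_j=F(t)+4/\sqrt m\quad(j\le2m),\qquad q_j=F(t)-4/\sqrt m\quad(j>2m).
$$

These lie in $(0,1)$ for large $n$. For $m\le j\le3m$,

$$
\mathbb E_Q\Big(S_j-\frac j{4m}S_{4m}\Big)=\frac4{\sqrt m}\min(j,4m-j)\ge4\sqrt m .
$$

Kolmogorov's inequality gives $Q(\max_j|S_j-\mathbb E_QS_j|\ge2\sqrt m)\le1/4$. Therefore $Q(\mathcal H_t)\ge3/4$.

Let $P_T$ be the true conditional law. By the Cauchy–Schwarz inequality,

$$
\frac9{16}\le P_T(\mathcal H_t)\,\mathbb E_{P_T}\Big(\frac{dQ}{dP_T}\Big)^2
=P_T(\mathcal H_t)\prod_{j=1}^{4m}\Big(1+\frac{(q_j-p_j)^2}{p_j(1-p_j)}\Big)
\le P_T(\mathcal H_t)\,e^{C(1+mr^2)} .
$$

Since $nr^3\ge1$, it follows that $P_T(\mathcal H_t)\ge e^{-C_1nr^3}$, where $C_1$ depends only on $L$ and $\min_JF(1-F)$. This proves (a).

For (b), choose $c_1$ with $C_1c_1^3=1/6$. There are at least $c/r$ admissible points $t$ whose intervals $I(t,3r)$ are disjoint. Their events $\mathcal H_t$ are independent under $P_T$. The probability that none occurs is at most $(1-n^{-1/6})^{c/r}$, which tends to zero. □

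**Proof of Theorem 2.** (i). Let $k$ vanish outside $[-R,R]$. By Lemma 1, $f_n(t|\hat F_n)=0$ whenever $\hat F_n$ has no jump in $[t-Rh,t+Rh]$.

The hypotheses of Lemma 4 hold on every nondegenerate compact interval in $(0,\infty)$. Since $g$ is locally bounded, $[t-Rh,t+Rh]\subset I(t,r/2)$ for $t$ in such an interval, provided $h$ is at most a small multiple of $r$. The first assertion follows from Lemma 4 (b) with $J=[a,b]$. The second follows from Lemma 4 (a), with $t=x$ and $\kappa$ large.

(ii). Choose $t_0>0$ in the support of $F$ with $f(t_0)>0$ and $0<F(t_0)<1$. Such points have $F$-measure one. By (C6), $0<A(t_0)<\infty$ and $A$ is continuous. Since $A^3g=4F(1-F)f$, there are a compact neighborhood $J$ of $t_0$ and a constant $L$ such that

$$
0<F<1\quad\text{and}\quad g/L\le f\le Lg\qquad\text{on }J .
$$

The interval $J$ has positive $F$-measure, and hence positive $G$-measure.

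By Lemma 4 (b), with probability tending to one, $\hat F_n$ is constant on a subinterval of $J$ of $G$-measure $r=c_1(\log n/n)^{1/3}$. On that subinterval $F$ increases by at least $r/L$. Thus $\sup_J|\Delta|\ge r/(2L)$.

Finally, asymptotic tightness in $l^\infty(R^+)$ would imply $n^{1/3}\sup|\Delta|=O_p(1)$. So (C7) fails. □
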